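# When Is WaveMax Exact? A Sharp Threshold for Convex Radar Waveform Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** WaveMax estimates a radar waveform from samples of its ambiguity function (AF) through a semidefinite program steered by an initial guess, the anchor. We determine how good the anchor has to be. Let the waveform be uniformly random on the unit sphere of $\mathbb C^N$, with $N$ prime, and let the anchor have squared correlation $\rho$ with it and an isotropic error. For $m$ random AF samples, with $N\,\mathrm{polylog}\,N\le m\le N^2/\mathrm{polylog}\,N$, exact recovery undergoes a sharp transition at
$$m\rho^4=64N.$$
For the complete AF, the critical value of $\rho$ is $N^{-1/4}$ up to logarithms, so an anchor almost orthogonal to the waveform suffices. The scale $(N/m)^{1/4}$ also governs any fixed set of fractional Fourier transform (FrFT) angles. The proofs use a certificate supported on the near-nulls of the AF, together with a new norm bound for matrices whose time-frequency coefficients are nonlinear functions of a random AF.

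## I. Introduction

The ambiguity function describes the response of a matched filter to delay and Doppler mismatch [1]. Finding a waveform with a prescribed AF magnitude is a phase retrieval (PR) problem with quartic measurements. Uniqueness results go back to de Buda [2] and were connected to the FrFT by Jaming [3]. Band- and time-limited pulses were treated in [4], with a non-convex solver.

Pinilla, Mishra and Sadler [5] introduced a convex alternative, WaveMax. It lifts the waveform to a positive semidefinite matrix, relaxes each AF sample to an inequality, and maximizes the alignment with an anchor. Theorem 2 of [5] asserts that the lifted waveform is the only feasible point. This cannot hold as stated, because the zero matrix and the lifts of all delayed and modulated copies are feasible too. Exactness therefore depends on the anchor. Pinilla [6] recently gave sufficient conditions for exactness of the corresponding program for the conventional AF. Those conditions assume that a dual certificate exists, and they do not say which anchors or sample sizes produce one.

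For the linear-measurement ancestor of WaveMax, known as PhaseMax [7], [8], this trade-off is understood. With $LN$ real Gaussian measurements, the critical squared correlation decays like $L^{-2}$ [9]. Anchored programs for low-rank matrices were analyzed in [10], also with independent random measurements. These methods do not apply to the AF, whose measurement matrices are deterministic and whose $N^2$ values depend on only $N$ signal entries.

In this paper, we ask how weak the anchor of WaveMax may be for a given number of AF samples. For a random waveform and $LN$ random samples, the answer is $(64/L)^{1/4}$. To our knowledge, these are the first guarantees for this program that construct the certificate and quantify the anchor, and they come with a converse.

Inexact dual certificates are standard in low-rank recovery [11]. Our main tool, Proposition 1, parallels the decomposition of kernel random matrices into a linear part and noise [12]. Its proof combines Stein's equation with the Maurey–Pisier rotation and an elementary form of Meyer's inequality [13]. It follows the spirit of second-order and iterated Poincaré inequalities [14], [15]. We also use the matrix inequalities of [16]–[18], which are stated where needed.

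Section II describes the finite FrFT-based AF. Section III formulates the problem and states the guarantees. Section IV constructs the certificate, Section V derives the thresholds, and Section VI concludes.

Throughout, $M^*$ is the adjoint of $M$ and $\langle M,M'\rangle=\operatorname{Tr}(M^*M')$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $a\lesssim b$ if $a\le C(\log N)^{C_0}b$, where $C_0$ is absolute and $C$ may depend on fixed parameters. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. By Markov's inequality, a bound $\lesssim$ in expectation also holds w.h.p. Symmetrization, contraction, and Gaussian comparison and concentration are used as in [19], and the matrix Khintchine and Chernoff inequalities as in [20].

## II. Desiderata for the Finite FrFT-based AF

Let $N$ be an odd prime and $\omega=e^{2\pi i/N}$. For a delay-Doppler pair $g=(g_1,g_2)\in\mathbb Z_N^2$, define
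$$(W_gx)[n]=\omega^{g_2(n-g_1/2)}x[n-g_1],$$
with division in $\mathbb Z_N$. Put $[g,h]=g_2h_1-g_1h_2$. Then $W_gW_h=\omega^{[g,h]/2}W_{g+h}$ and $W_g^*=W_{-g}=JW_gJ$, where $(Jx)[n]=x[-n]$.

The matrices $W_g/\sqrt N$ form an orthonormal basis. With $\chi_M(g)=\operatorname{Tr}(W_g^*M)$, this gives
$$M=\frac1N\sum_g\chi_M(g)W_g,\qquad \Big\|\sum_g c_gW_g\Big\|_F=\sqrt N\|c\|_2. \tag{1}$$
We write $\hat c(p)=\sum_gc_g\omega^{[p,g]}$ and $\chi_x=\chi_{xx^*}$. The AF of $x$ is $A[g]=|\chi_x(g)|^2$. It is even in $g$ and is shared by the trivial partners $W_hx$ and $W_hJx$.

The $N+1$ lines through the origin of $\mathbb Z_N^2$ play the role of FrFT angles (see [21] for this finite model). Let $g_\alpha$ generate the line $\alpha$. The matrix $W_{g_\alpha}$ has the simple eigenvalues $\omega^n$, and its eigenvectors $u_{n,\alpha}$ form the FrFT basis of that angle. Since $W_{kg_\alpha}=W_{g_\alpha}^k$,
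$$A[kg_\alpha]=\Big|\sum_n|u_{n,\alpha}^*x|^2\omega^{-kn}\Big|^2 .$$
Thus the measurement identity on which [5] builds WaveMax holds exactly in this discretization.

## III. Problem Formulation

Let $\|x\|=1$, and let the AF be known on a symmetric set $\Omega\subset\mathbb Z_N^2\setminus\{0\}$. For an anchor $v$, WaveMax is
$$\begin{aligned}\text{maximize}\quad&v^*Zv\\ \text{subject to}\quad&|\chi_Z(g)|\le\sqrt{A[g]}\quad(g\in\Omega),\\ &\operatorname{Tr}Z\le1,\quad Z\succeq0.\end{aligned}\tag{2}$$
The trace bound is the AF constraint at the origin.

### A. Signal, anchor and sampling models

The waveform $x$ is uniform on the unit sphere. For $0<\rho<1$, the anchor is
$$v=\sqrt\rho\,x+\sqrt{1-\rho}\,u,$$
where $u$ is a uniform unit vector orthogonal to $x$.

**Definition 1.** In *random sampling*, each pair $\{g,-g\}$ belongs to $\Omega$ with probability $q\in(0,1]$, independently of the other pairs and of $(x,u)$. In *angle sampling*, $\Omega$ is any fixed union of lines, without the origin, and $q=|\Omega|/(N^2-1)$.

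In both cases we set $m=q(N^2-1)$ and $L=m/N$, and we assume $m\ge N-1$. The count $m$ includes both $g$ and $-g$. The complete AF corresponds to $q=1$.

### B. Recovery guarantees

In the following statements, $C$ is a sufficiently large absolute constant.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and consider random sampling with $N\log^CN\le m\le N^2/\log^CN$.*

*(a) If $m\rho^4\ge(64+\varepsilon)N$, then w.h.p. $xx^*$ is the unique maximizer of (2).*

*(b) If $m\rho^4\le(64-\varepsilon)N$, then w.h.p. $xx^*$ is not a maximizer of (2).*

The next result has no upper restriction on $m$.

**Theorem 2.** *The following statements hold w.h.p.*

*(a) For random sampling, including the complete AF, $xx^*$ is the unique maximizer if $m\rho^4\ge N\log^CN$.*

*(b) For random or angle sampling, every maximizer $\hat Z$ satisfies*
$$\|\hat Z-xx^*\|_1\le\Big(\frac{N}{m\rho^4}\Big)^{1/4}\log^CN .$$

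*(c) For random or angle sampling, $xx^*$ is not a maximizer if $m\rho^4\le N/\log^CN$.*

Both theorems are proved in Section V.

**Corollary 1.** *Given the complete AF, solve (2) for $\exp(N^{3/4}\log^CN)$ independent uniform anchors. Then w.h.p. one of these programs has $xx^*$ as its unique maximizer.*

*Proof.* Let $\rho_0\lesssim N^{-1/4}$ be the correlation required by Theorem 2(a). A uniform anchor has $|x^*v|^2\ge\rho_0$ with probability $(1-\rho_0)^{N-1}\ge e^{-2N\rho_0}$. So w.h.p. one of $e^{3N\rho_0}$ anchors does. Conditionally on its correlation, the first such anchor follows our model up to a phase. ∎

Since a candidate can be checked against the data, this finds a waveform with the prescribed AF without any initial guess.

**Remark 1.** The other trivial partners of $x$ have objective value $\lesssim1/N$ w.h.p., by (14) below. For $\rho\ge N^{-1/2}$, the negative statements therefore exclude them as maximizers too.

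**Remark 2.** Positivity is essential. If $Z\succeq0$ is dropped, then for the complete AF the program decouples over the pairs $\pm g$ and returns the phases of $\chi_v$.

## IV. Construction of the Certificate

### A. Nonlinear functions of a random AF

Let $z=[z_1,z_2]\in\mathbb C^{N\times2}$ have independent standard complex Gaussian entries. We realize $x=z_1/\|z_1\|$ and $u=Qz_2/\|Qz_2\|$, where $Q=I-xx^*$. Define
$$\Xi_g=N^{-1/2}z^*W_g^*z\in\mathbb C^{2\times2}.$$
Let $\gamma$ be the standard complex Gaussian law on $\mathbb C^{2\times2}$.

**Definition 2.** A function $f:\mathbb C^{2\times2}\to\mathbb C$, which may depend on $N$, is *tame* if it is locally Lipschitz and $|f|+|Df|\le N^K(1+|\Xi|)^K$ for a fixed $K$. We write $\|f\|_\gamma=\|f\|_{L^2(\gamma)}+N^{-10}$. The $L^2(\gamma)$-projection of $f$ onto the linear functions of the real coordinates is denoted by $f_1$.

**Proposition 1.** *Let $f$ be tame with $\gamma$-mean zero, and let $c$ be deterministic with $c_0=0$. Then*
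$$\mathbb E\max_p\Big|\sum_gc_gf(\Xi_g)\omega^{[p,g]}\Big|\lesssim\sqrt N\,\|c\|_2\|f\|_\gamma, \tag{3}$$
$$\mathbb E\Big\|\sum_gc_gf(\Xi_g)W_g\Big\|\lesssim\|c\|_2\|f\|_\gamma+N^{-1/2}\|\hat c\|_\infty\|f_1\|_{L^2(\gamma)}. \tag{4}$$

*Proof.* See Appendix A. ∎

When $f_1=0$, the bound (4) is the one that independent $\Xi_g$ would give. No derivative of $f$ appears in it. This matters because the certificate below varies on scales as small as $N^{-1/4}$.

### B. Feasible directions

Let $\theta_g=\chi_x(g)/|\chi_x(g)|$. Write a Hermitian matrix as
$$D=-t\,xx^*+xw^*+wx^*+R,\qquad w\perp x,\quad R=QDQ .$$
For every feasible $Z$, the difference $Z-xx^*$ lies in the cone
$$\mathcal D(\Omega)=\big\{D:\ R\succeq0,\ \operatorname{Tr}R\le t,\ \operatorname{Re}(\bar\theta_g\chi_D(g))\le0\text{ for all }g\in\Omega\big\}.$$

**Proposition 2.** *For random sampling with $L\ge\log^CN$, w.h.p. $\|D\|_1\lesssim t$ for all $D\in\mathcal D(\Omega)$.*

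*Proof.* See Appendix B. ∎

### C. A certificate on the near-nulls of the AF

Set $\tilde x=z_1/\sqrt N$, $\tilde v=(\sqrt\rho z_1+\sqrt{1-\rho}z_2)/\sqrt N$ and $\tau=\sqrt{1-\rho^2}$. Define
$$V=(\tilde v\tilde v^*-\rho\tilde x\tilde x^*)/\tau,\qquad \xi_g=\sqrt N\chi_{\tilde x}(g),\qquad\eta_g=\sqrt N\chi_V(g).$$
Both $\xi_g$ and $\eta_g$ are linear functions of $\Xi_g$. Under $\gamma$, these functions $\xi,\eta$ are independent standard complex Gaussians. Put $r=|\xi|$ and $G=\operatorname{Re}(\bar\xi\eta)/r$.

For a parameter $N^{-1/3}\le a\le2$, define
$$y=\frac{\xi}{\max(r,N^{-2})}\,(aG-r)_+,\qquad Y_\Omega=N^{-3/2}\sum_{g\in\Omega}y_gW_g,$$
where $y_g=y(\Xi_g)$ for $g\ne0$ and $y_0=0$. The coefficient $y_g$ measures how far $avv^*$ overshoots the linearized constraint at $g$. For small $a$, it vanishes except near the nulls of the AF.

We have $y_{-g}=\bar y_g$, and $y_g$ is a nonnegative multiple of $\theta_g$. Hence
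$$\langle Y_\Omega,D\rangle\le0\qquad\text{for all }D\in\mathcal D(\Omega). \tag{5}$$

Since $y(e^{i\phi}\Xi)=e^{i\phi}y(\Xi)$, the function $y$ has $\gamma$-mean zero and linear part $y_1=\beta_0\xi+\beta_1\eta$. Under $\gamma$, the variable $G\sim\mathcal N(0,\frac12)$ is independent of $r$, which has density $2re^{-r^2}$. Up to $O(N^{-4})$,
$$\beta_0=\mathbb E\,r(aG-r)_+,\qquad\beta_1=\mathbb E\,G(aG-r)_+ .$$
Integrating over $r$ and using $\mathbb EG_+^4=3/8$ gives, as $a\to0$,
$$\beta_0\sim\frac{a^4}{16},\qquad\beta_1\sim\frac{a^3}{8},\qquad\mathbb E_\gamma|y|^2\sim\frac{a^4}{16},\qquad \mathbb E_\gamma|y|^4=O(a^6). \tag{6}$$
These orders of magnitude hold on the whole range of $a$.

**Lemma 1.** *In either sampling model, w.h.p.*
$$Y_\Omega=q(\beta_0\tilde x\tilde x^*+\beta_1V)+E,\qquad\|E\|\lesssim a^2\sqrt L/N. \tag{7}$$
*The same holds when $\tilde x,\tilde v$ are replaced by $x,v$, including in $V$. Moreover, w.h.p. $\|y\|_\infty\lesssim a$ and $\min_g|\xi_g|\ge N^{-2}$. If $a\to0$, then w.h.p. $\|y\|_2^2\sim N^2a^4/16$.*

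*Proof.* Let $c=1_\Omega-q1_{g\ne0}$. In both models, w.h.p. $\|c\|_2+\|1_\Omega\|_2\lesssim\sqrt m$ and $\|\hat c\|_\infty\lesssim\sqrt{mN}$. For random sampling, this follows from Bernstein's inequality. For angle sampling, $\hat c(0)=0$, and a punctured line has Fourier transform $N1_{p\in\text{line}}-1$, so $\|\hat c\|_\infty\le3N$.

Condition on $\Omega$ and split the coefficients as
$$1_\Omega\, y=1_\Omega(y-y_1)+c\,y_1+q1_{g\ne0}\,y_1 .$$
The function $y$ is tame. By (4), the first two terms contribute $\lesssim a^2\sqrt m\,N^{-3/2}$ to $Y_\Omega$. By (1), the third contributes the traceless part of $q(\beta_0\tilde x\tilde x^*+\beta_1V)$. Restoring the trace, or replacing $z_1/\sqrt N$ and $z_2/\sqrt N$ by $x$ and $u$, costs $\lesssim qa^3N^{-1/2}$. This proves (7).

The bound on $\|y\|_\infty$ follows from (14), and the bound on $\min|\xi_g|$ follows from Lemma 6 and a union bound. Finally, (3) applied to $|y|^2-\mathbb E_\gamma|y|^2$ bounds the deviation of $\|y\|_2^2$ by $\lesssim N^{3/2}a^3=o(N^2a^4)$. ∎

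The same coefficients also produce improving directions.

**Lemma 2.** *Let $a\to0$ and fix $\kappa\in(0,1)$. The following holds w.h.p. Suppose that $\Pi$ is Hermitian, that $\chi_\Pi=-y/\sqrt N$ on $\Omega$, and that $S=\kappa(a\tilde v\tilde v^*+\Pi)$ satisfies $S\succeq0$, $\operatorname{Tr}S\le1$ and $v^*Sv>\rho$. Then $xx^*$ is not a maximizer of (2).*

*Proof.* For $g\in\Omega$ we have $r_g\ge N^{-2}$, so
$$\sqrt N\operatorname{Re}(\bar\theta_g\chi_S(g))=\kappa\big(a\rho r_g+a\tau G_g-(aG_g-r_g)_+\big)\le\kappa(1+a\rho)r_g .$$
This is strictly less than $r_g/\|\tilde x\|^2=\sqrt N|\chi_x(g)|$. Therefore $(1-s)xx^*+sS$ is feasible for small $s>0$, and its objective value exceeds $\rho$. ∎

### D. The sampling noise

The constant in Theorem 1 comes from the edge of the semicircle law, which enters both directions of the proof.

**Proposition 3.** *Consider random sampling with $q\le\log^{-8}N$. Let $c$ be deterministic, with $c_0=0$ and $c_{-g}=\bar c_g$. Put $\sigma^2=q(1-q)\|c\|_2^2>0$, and assume $\|c\|_\infty\le\sigma/\sqrt N$. For fixed $\varepsilon>0$, the following hold w.h.p., uniformly in $c$.*

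*(a) The matrix $X=\sigma^{-1}\sum_g(1_\Omega(g)-q)c_gW_g$ satisfies $\|X\|\le2+\varepsilon$.*

*(b) There is $\Pi\succeq0$ with $\chi_\Pi=c$ on $\Omega$ and $\operatorname{Tr}\Pi\le(\frac12+\varepsilon)\sigma$.*

*Proof.* See Appendix C. ∎

## V. Threshold Analysis of WaveMax

### A. Proof of Theorem 2

Take $a=L^{-1/4}$. By (5) and (7), every $D\in\mathcal D(\Omega)$ satisfies
$$v^*Dv+\rho t\le\frac{\beta_0}{\beta_1}t+\frac{\|E\|}{q\beta_1}\|D\|_1\lesssim L^{-1/4}\|D\|_1. \tag{8}$$

*(a)* By Proposition 2, the right side of (8) is at most $\rho t/2$, and $t>0$ unless $D=0$. Thus $v^*Dv<0$ for every nonzero $D\in\mathcal D(\Omega)$.

*(b)* For $D=\hat Z-xx^*$ we have $v^*Dv\ge0$, so $\rho t\lesssim L^{-1/4}\|D\|_1$. Positivity of $\hat Z$ gives $t\le1$ and $\|w\|^2\le(1-t)\|R\|\le t$. Hence $\|D\|_1^2\le(2t+2\|w\|)^2\le16t$, and the claim follows.

*(c)* Now take $a=L^{-1/4}/\log^{C'}N$. For large $C'$, both $q\beta_0$ and $\|E\|$ are $o(1/N)$. For large $C$ we also have $\rho\le a/6$. Then (7) gives
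$$Y_\Omega\preceq\tfrac a2\tilde v\tilde v^*+I/N .$$
Apply Lemma 2 with $\Pi=I/N-Y_\Omega$ and $\kappa=\frac12$. Its hypotheses hold because $S\succeq\frac a4\tilde v\tilde v^*$ and $\operatorname{Tr}S=\frac12+o(1)$. ∎

### B. Proof of Theorem 1(a)

Choose a fixed $\varepsilon'>0$ with $(1-\varepsilon')(64+\varepsilon)>64$. Let $\Omega_1,\Omega_2$ be independent random samples with rates $q_1=(1-\varepsilon')q$ and $\varepsilon'q$, coupled so that $\Omega_1\cup\Omega_2\subset\Omega$. Put $L_1=(1-\varepsilon')L$ and
$$a=(64/L_1)^{1/4}.$$
Then $\rho/a$ is bounded below by a constant greater than one.

Conditionally on $z$, define $\sigma$ and $X$ as in Proposition 3, for $\Omega_1$ and $c=y$. By Lemma 1,
$$\sigma^2\sim L_1Na^4/16,\qquad\|y\|_\infty/\sigma\lesssim L^{-1/4}N^{-1/2}. \tag{9}$$
So Proposition 3 applies. We first show that, w.h.p.,
$$-\langle X,D\rangle\le(2+o(1))\,t\qquad\text{for all }D\in\mathcal D(\Omega_2). \tag{10}$$

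*Step 1: the feasible vectors $w$ form a thin set.* Let $\mathcal W$ be the set of vectors $w$ arising from $D\in\mathcal D(\Omega_2)$ with $t=1$. It contains $0$ and depends only on $(x,\Omega_2)$. By Proposition 2, its radius is $\lesssim1$.

Let $z'$ be an independent standard Gaussian vector. Apply (8) to $\Omega_2$ with the auxiliary anchor given by $\rho'=\frac12$ and $u'=Qz'/\|Qz'\|$. The left side of (8) is then $\operatorname{Re}w^*u'+\frac12u'^*Ru'\ge\operatorname{Re}w^*u'$. Hence $\sup_{\mathcal W}\operatorname{Re}w^*z'\lesssim\sqrt NL^{-1/4}$ w.h.p.

By Fubini's theorem, the median over $z'$ obeys this bound w.h.p. over $(x,\Omega_2)$. By Gaussian concentration, the mean exceeds the median by at most a constant times the radius. Thus, w.h.p.,
$$\mathbb E_{z'}\sup_{w\in\mathcal W}\operatorname{Re}w^*z'\lesssim\sqrt N\,L^{-1/4}. \tag{11}$$

*Step 2: the noise is negligible on this set.* Condition on $z$ and $\Omega_2$. The vector $Xx$ is a sum of independent centered vectors, one for each pair $\pm g$. Symmetrize, replace the signs by Gaussians, and apply the Sudakov–Fernique inequality. This gives
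$$\mathbb E\sup_{\mathcal W}(-\operatorname{Re}w^*Xx)\le C(\mathbb E\Lambda)^{1/2}\,\mathbb E_{z'}\sup_{\mathcal W}\operatorname{Re}w^*z',$$
where $\Lambda=\big\|\sum_{g\in\Omega_1}|y_g/\sigma|^2W_gxx^*W_g^*\big\|$. The matrix Chernoff inequality, Lemma 5 and (9) give
$$\mathbb E\Lambda\lesssim q\,\|y\|_\infty\|y\|_2/\sigma^2+\|y\|_\infty^2/\sigma^2\lesssim L^{1/4}/N .$$
By (11), the expected supremum is $\lesssim L^{-1/8}$, which is $o(1)$.

Next, $x^*Xx$ is centered with variance $\lesssim1/N$, by (14). Also $-\langle X,R\rangle\le\|X\|t$. Since
$$-\langle X,D\rangle=t\,x^*Xx-2\operatorname{Re}w^*Xx-\langle X,R\rangle,$$
Proposition 3(a) now yields (10).

*Step 3: the two costs balance.* Write $Y_{\Omega_1}=q_1Y_{\rm all}+\sigma N^{-3/2}X$, where $Y_{\rm all}$ is the certificate for the complete AF. Its error term in (7) satisfies $\|E_{\rm all}\|\lesssim a^2/\sqrt N$. By (5) and (10), every $D\in\mathcal D(\Omega)$ satisfies
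$$v^*Dv+\rho t\le\frac{\beta_0}{\beta_1}\,t+\frac{(2+o(1))\sigma}{q_1N^{3/2}\beta_1}\,t+\frac{\|E_{\rm all}\|}{\beta_1}\|D\|_1 .$$
By (6) and (9), the first coefficient is asymptotic to $a/2$, and the second to $4/(a\sqrt{L_1})=a/2$. By Proposition 2, the last term is $\lesssim t/(a\sqrt N)\lesssim a\sqrt q\,t$, which is $o(at)$. Therefore
$$v^*Dv\le-\big(\rho-(1+o(1))a\big)\,t<0$$
for every nonzero $D\in\mathcal D(\Omega)$. ∎

### C. Proof of Theorem 1(b)

Choose $a$ with $La^4=64-\varepsilon/2$, so that $a/\rho$ is bounded below by a constant greater than one. Condition on $z$ and take $c=-y/\sqrt N$ in Proposition 3. Its hypothesis holds as in (9), and
$$\sigma\sim\tfrac14\sqrt{La^4}=\tfrac14\sqrt{64-\varepsilon/2}<2 .$$
Hence, w.h.p., there is $\Pi\succeq0$ with $\operatorname{Tr}\Pi\le1$ and $\chi_\Pi=-y/\sqrt N$ on $\Omega$.

Fix $\kappa<1$ close to one. Then $S=\kappa(a\tilde v\tilde v^*+\Pi)\succeq0$ has trace at most $\kappa+o(1)$, and $v^*Sv\ge\kappa a(1-o(1))>\rho$. Lemma 2 completes the proof. ∎

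## VI. Summary

WaveMax is exact for a random waveform at squared anchor correlations as small as $(64N/m)^{1/4}$, and no smaller. The exponent comes from the density of near-nulls of the AF. The constant balances the slack of the constraints at those near-nulls against the spectral edge of the sampling noise.

The results are asymptotic and concern noiseless data, prime lengths, full-band random waveforms and isotropic anchor errors. They do not analyze the spectral initialization of [5]. For the complete AF, we located the threshold only up to logarithms. For angle sampling, we proved an error bound above the threshold, but not exact recovery. Whether the constant 64 persists in these two cases remains open.

## Appendix A: Proof of Proposition 1

### A. Preliminaries to the proof

Below, $z'$ and $z''$ are independent copies of $z$. A *flattening* of a tensor is the matrix obtained by dividing its indices into row and column indices.

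We use the iterated noncommutative Khintchine inequality (see [16]). If all index ranges have size $O(N)$, then
$$\mathbb E\Big\|\Big(\sum_{i,j}T_{klij}z'_iz''_j\Big)_{kl}\Big\|\le C\log N\,\max\|\text{flattening of }T\|, \tag{12}$$
where the maximum is over the four flattenings that separate $k$ from $l$. Conjugating $z'$ or $z''$ does not affect the bound.

Let $P_t\Phi(z)=\mathbb E'\Phi(e^{-t}z+\sqrt{1-e^{-2t}}z')$ be the Ornstein–Uhlenbeck semigroup. Its generator is $\mathcal L\Phi=\mathbb E'D^2\Phi[z',z']-D\Phi[z]$.

**Lemma 3.** *Let $\Phi$ be an even smooth function of $z$, with polynomially growing derivatives and values in a finite-dimensional normed space. Put $H=\mathbb E\|D^2\Phi(z)[z',z'']\|$. For $0<s<\frac12$,*
$$\mathbb E\|\Phi-\mathbb E\Phi\|\le CH,\qquad \mathbb E\|\mathcal L\Phi\|\le C\log(1/s)H+2s\,\mathbb E\|\mathcal L^2\Phi\| .$$

*Proof.* Put $e^{-t}=\cos\phi$ and $k_t=d\phi/dt=(e^{2t}-1)^{-1/2}$. Rotating $(z,z')$ by $\phi$ preserves its law, so differentiation in $t$ gives, for any such function, even or not,
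$$\mathbb E\|\mathcal LP_t\Phi\|\le k_t\,\mathbb E\|D\Phi[z']\|. \tag{13}$$
Integrating in $t$ yields $\mathbb E\|\Phi-\mathbb E\Phi\|\le\frac\pi2\mathbb E\|D\Phi[z']\|$. The function $D\Phi[z']$ is odd in $z$, so the same inequality gives $\mathbb E\|D\Phi[z']\|\le\frac\pi2H$. This proves the first claim.

Next, $D(\mathcal LP_t\Phi)=e^{-t}(\mathcal L-1)P_tD\Phi$. Applying (13) twice gives $\mathbb E\|\mathcal L^2P_{2t}\Phi\|\le k_t(k_t+\frac\pi2)H$. In the identity $\mathcal L\Phi=-2\int_0^\infty\mathcal L^2P_{2t}\Phi\,dt$, use this bound for $t\ge s$ and the contractivity of $P_{2t}$ for $t<s$. ∎

**Lemma 4.** *Let each of $U_g,U'_g$ be one of the four families $W_{\pm g}$, $\overline{W_{\pm g}}$. Regard $\sum_gc_gU_g\otimes U_g'$ as a tensor with four indices. The flattening that separates the two factors has norm $N\|c\|_\infty$. Every other flattening with indices on both sides has norm at most $\sqrt N\|c\|_2+\|\hat c\|_\infty$.*

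*Proof.* Orthogonality gives the first claim. Together with unitarity, it also shows that a flattening that isolates one index has norm $\sqrt N\|c\|_2$.

The four families are closed under transposition. So the remaining flattenings are operators of the form $\sum c_gU_g\otimes U'_g$. If exactly one factor is conjugated, then $g\mapsto U_g\otimes U'_g$ is a unitary representation of the abelian group $\mathbb Z_N^2$, and the norm is at most $\|\hat c\|_\infty$.

Otherwise, we may assume that neither is conjugated. In the coordinates $(n,n')=(s+d,s-d)$, the operator $W_g\otimes W_g$ acts as $W_{(g_1,2g_2)}$ on $s$, and $W_g\otimes W_{-g}$ acts as $W_{(g_1,2g_2)}$ on $d$. The bound follows from (1). ∎

Let $M^{ij}[s,d]=z_i[s+d]z_j[s-d]$. Outside an event of probability $N^{-\omega_N}$, where $\omega_N\to\infty$, we have, for all $i,j$, all $g\neq0$ and all $h$,
$$\|z^*z-NI\|,\quad|z_j^*W_gz_i|,\quad|z_j^*W_hJz_i|,\quad\|M^{ij}\|\ \lesssim\ \sqrt N. \tag{14}$$
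Indeed, the first three quantities have second moment $O(N)$. The matrix $M^{ij}$ is centered. Any two of $s,d,s+d,s-d$ determine the others, so its coefficient tensor has flattenings of norm at most $\sqrt N$. Lemma 3 and (12) then give $\mathbb E\|M^{ij}\|\lesssim\sqrt N$. Norms of Gaussian polynomials of degree two have exponential tails on the scale of their mean [19], so a union bound gives (14).

All quantities below are polynomially bounded in $N$ and $\|z\|$. The exceptional event therefore contributes negligibly to their expectations, and we omit it.

**Lemma 5.** *Assume (14). Let each of $a_g,a'_g$ be one of the families $W_{\pm g}z_i/\sqrt N$ or their conjugates. There is a scalar $|\lambda|\le2$ such that, for all $c$,*
$$\Big\|\sum_gc_g\big(a_ga_g'^T-\lambda I/N\big)\Big\|_F\lesssim\|c\|_2 .$$
*One may take $\lambda=0$ when $a'=a$. In particular,*
$$\Big\|\sum_gc_ga_ga_g^*\Big\|\lesssim\|c\|_2,\qquad \sup_{\|w\|=1}\sum_g|w^*a_g|^4\lesssim1 .$$

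*Proof.* Let $e,e'$ be the relevant columns of $z/\sqrt N$. Suppose first that exactly one family is conjugated. Up to transposition and reindexing, the summand is $W_gMW_g^*$ with $M=ee'^*-(e'^*e)I/N$, or $W_gMW_g^*J$ with $M=ee'^*J$. In both cases $\|\chi_M\|_\infty\lesssim N^{-1/2}$ by (14). Parseval's identity gives
$$\Big\|\sum_gc_gW_gMW_g^*\Big\|_F^2=\frac1N\sum_h|\hat c(-h)\chi_M(h)|^2\lesssim\|c\|_2^2 .$$
In the other cases, the change of coordinates in Lemma 4 bounds the norm by $\sqrt N\|c\|_2\|M^{ij}\|/N\lesssim\|c\|_2$.

The two consequences follow from $|\sum c_g|\le N\|c\|_2$ and from duality, respectively. ∎

**Lemma 6.** *For $g\ne0$, the density of $\Xi_g$ is at most $Ce^{-|\Xi|^2}$ on $\{|\Xi|\le N^{1/6}\}$, and $\mathbb P(|\Xi_g|>N^{1/6})\le Ce^{-N^{1/3}/C}$. Consequently, $\mathbb E|f(\Xi_g)|^2\le C\|f\|_\gamma^2$ for tame $f$.*

*Proof.* Diagonalizing $W_g$ gives $\Xi_g=N^{-1/2}\sum_n\omega^nb_nb_n^*$, with independent standard Gaussian $b_n\in\mathbb C^2$. For $B\in\mathbb C^{2\times2}$, put $B_n=(\omega^nB^*+\omega^{-n}B)/2$. Then
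$$\sum_n\operatorname{Tr}B_n=0,\qquad\sum_n\|B_n\|_F^2=N|B|^2/2,\qquad\|B_n\|_F\le|B| .$$
For $B,T\in\mathbb C^{2\times2}$ with $|B|\le2N^{1/6}$,
$$\psi(B,T):=\mathbb Ee^{\operatorname{Re}\langle B,\Xi_g\rangle+i\operatorname{Re}\langle T,\Xi_g\rangle}=\prod_n\det\Big(I-\frac{B_n+iT_n}{\sqrt N}\Big)^{-1}.$$
Expanding the logarithm gives $\psi(B,0)\le Ce^{|B|^2/4}$, which implies the tail bound.

At least $N/3$ indices satisfy $\|T_n\|_F^2\ge|T|^2/4$. Since $0\prec I-B_n/\sqrt N\preceq2I$, it follows that
$$|\psi(B,T)|\le\psi(B,0)\big(1+|T|^2/(16N)\big)^{-N/6}.$$
The last factor is integrable over $T\in\mathbb R^8$, uniformly in large $N$. Fourier inversion bounds the density at $\Xi$ by $Ce^{|B|^2/4-\operatorname{Re}\langle B,\Xi\rangle}$. Take $B=2\Xi$. ∎

### B. Proof of the proposition

Let $P_t^0$ and $\mathcal L_0$ be the Ornstein–Uhlenbeck semigroup and generator of $\gamma$. Since $f$ is tame, there is $s=N^{-O(1)}$ with $|f-P_s^0f|\le N^{-20}(1+|\Xi|)^K$. Set
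$$h=-\int_s^\infty P_t^0f\,dt,\qquad\text{so that}\qquad\mathcal L_0h=P^0_sf .$$
All derivatives of $h$ of fixed order are tame. The Hermite expansion bounds the $L^2(\gamma)$ norms of $Dh$ and $D^2h$ by $C\|f\|_\gamma$. It also gives $|\mathbb E_\gamma Dh|\le C\|f_1\|_{L^2(\gamma)}$. By Lemma 6,
$$\mathbb E|Dh(\Xi_g)|^2+\mathbb E|D^2h(\Xi_g)|^2\le C\|f\|_\gamma^2. \tag{15}$$

*Reduction to the Hessian.* The derivative of $\Xi_g$ along $z'$ is
$$\Xi_g'=N^{-1/2}(z'^*W_g^*z+z^*W_g^*z').$$
Given $z$, it is Gaussian. Its covariances are sums of entries of $z^*z/N$, and its pseudo-covariances are sums of entries of $N^{-1/2}\Xi_{2g}$. By (14), its real covariance matrix differs from twice that of $\gamma$ by $\lesssim N^{-1/2}$. Since $\operatorname{Tr}W_g=0$ and $\Xi_g$ is quadratic, the chain rule gives
$$\big|\mathcal L[h(\Xi_g)]-2(\mathcal L_0h)(\Xi_g)\big|\lesssim N^{-1/2}|D^2h(\Xi_g)| .$$

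To prove (3), let $F_g=(\omega^{[p,g]})_p$ with the maximum norm. To prove (4), let $F_g=W_g$ with the operator norm. In both cases put $\Phi=\sum_gc_gh(\Xi_g)F_g$. Then
$$\sum_gc_gf(\Xi_g)F_g=\tfrac12\mathcal L\Phi+\sum_ge_gF_g,\qquad\mathbb E\|e\|_2\lesssim N^{-1/2}\|c\|_2\|f\|_\gamma .$$
The last sum has norm at most $N\|e\|_2$ in the first case and $\sqrt N\|e\|_2$ in the second, as required.

Moreover, $\mathbb E\|\mathcal L^2\Phi\|\le N^{O(1)}\|c\|_2$. By Lemma 3, it remains to bound the expected norm of
$$D^2\Phi[z',z'']=\sum_gc_g\Big(D^2h(\Xi_g)[\Xi_g',\Xi''_g]+Dh(\Xi_g)[\Xi_g''']\Big)F_g. \tag{16}$$
Here $\Xi''_g$ is the derivative along $z''$, and $\Xi'''_g=N^{-1/2}(z'^*W_g^*z''+z''^*W_g^*z')$.

*Proof of (3).* Condition on $z$ and $z'$. Each coordinate of (16) is a sum of boundedly many Gaussians of the form
$$N^{-1/2}z_j''^*\Big(\sum_gd_gW_{\pm g}\Big)b$$
or their conjugates. Here $b$ is a column of $z$ or $z'$, and $|d_g|\le C|c_g|(|D^2h(\Xi_g)||\Xi_g'|+|Dh(\Xi_g)|)$. By (1), the standard deviation of such a term is at most $\|d\|_2\|b\|$. The maximum over $p$ costs a factor $C\sqrt{\log N}$, and (15) gives (3).

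*Proof of (4).* Condition on $z$ and apply (12).

The $Dh$ part of (16) has coefficient tensors $N^{-1/2}\sum d_gU_g\otimes W_g$. Here $d_g=c_g\,\partial h(\Xi_g)$ for a first partial derivative $\partial h$. By Lemma 4, the relevant flattenings have norm at most $\|d\|_2+N^{-1/2}\|\hat d\|_\infty$. Applying (3) to $\partial h-\mathbb E_\gamma\partial h$ gives
$$\mathbb E\|\hat d\|_\infty\lesssim\sqrt N\|c\|_2\|f\|_\gamma+\|\hat c\|_\infty\|f_1\|_{L^2(\gamma)} .$$

The $D^2h$ part has coefficient tensors $\sum d_g\,a_g\otimes a_g'\otimes W_g$, with $|d_g|\le C|c_g||D^2h(\Xi_g)|$ and $a_g,a'_g$ as in Lemma 5. If $a_g$ and $a'_g$ lie on opposite sides of the flattening, the Cauchy–Schwarz inequality bounds its norm by
$$\Big\|\sum|d_g|a_ga_g^*\Big\|^{1/2}\Big\|\sum|d_g|a'_ga_g'^*\Big\|^{1/2}\lesssim\|d\|_2 .$$
If they lie on the same side, the flattening sends a unit vector $w$ to $\sum d_g\,a_ga_g'^T\otimes W_gw$, or to the same sum with $W_g^T$. Apply Lemma 5 to each coordinate of the last factor. The image has norm
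$$\lesssim\|d\|_2+N^{-1/2}\Big\|\sum d_gW_g\Big\|\le2\|d\|_2 .$$
Taking expectations and using (15) proves (4). ∎

## Appendix B: Proof of Proposition 2

### A. Preliminaries to the proof

For vectors $b,w$, write $\xi_g(b)=N^{-1/2}b^*W_g^*b$ and $\zeta_g(b,w)=\chi_{bw^*+wb^*}(g)$. In this appendix, sums without a stated range are over $g\ne0$.

**Lemma 7.** *W.h.p., uniformly over unit vectors $w\perp z_1$, the numbers $j_g=\operatorname{Re}(\bar\xi_g\,\zeta_g(z_1,w))$ satisfy $\sum j_g^2\sim N^2$ and $N^2\lesssim\sum|j_g|$.*

*Proof.* Put $\varphi(\xi,\zeta)=(|\xi|^2-1)|\zeta|^2+\operatorname{Re}(\bar\xi^2\zeta^2)$ and
$$\Psi(b,b';w)=\sum\varphi\big(\xi_g(b),\zeta_g(b',w)\big).$$
Then $2\sum j_g^2=\sum|\zeta_g|^2+\Psi(z_1,z_1;w)$, and $\sum|\zeta_g|^2=2N\|z_1\|^2$ by (1). We show that $|\Psi(z_1,z_1;w)|\lesssim N^{3/2}$.

*Independent arguments.* Let $b,b'$ be independent standard Gaussian vectors. Given $b$, the quantity $\sup_{\|w\|=1}|\Psi(b,b';w)|$ is at most the sum of the norms of eight matrices that are quadratic in $b'$. Their coefficient tensors are those of Lemma 4, with $c_g=|\xi_g(b)|^2-1$ or $c_g=\bar\xi_g(b)^2$. Their means are $0$, $\hat c(0)I$, or $\sum c_gU_{2g}$.

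We have $\mathbb E\|c\|_\infty\lesssim1$ by (14) and $\mathbb E\|\hat c\|_\infty\lesssim N^{3/2}$ by (3). Lemmas 3 and 4, together with (12), give
$$\mathbb E\sup_{\|w\|=1}|\Psi(b,b';w)|\lesssim N^{3/2}. \tag{17}$$

*Equal arguments.* Let $n$ be an independent copy of $z_1$. Take $b=(z_1+n)/\sqrt2$ and $b'=(z_1-n)/\sqrt2$, which are independent. By Jensen's inequality, (17) also bounds $\mathbb E\sup_w|\mathbb E_n\Psi(b,b';w)|$.

For $w\perp z_1$, abbreviate $\zeta_g=\zeta_g(z_1,w)$ and write
$$\xi_g(b)=\tfrac12(\xi_g+\ell+\nu),\qquad\zeta_g(b',w)=\tfrac1{\sqrt2}(\zeta_g-\zeta').$$
Here $\ell=N^{-1/2}(z_1^*W_g^*n+n^*W_g^*z_1)$, $\nu=\xi_g(n)$ and $\zeta'=\zeta_g(n,w)$.

Given $z_1$, these three variables are centered, with variances $2\|z_1\|^2/N$, $1$ and $2$. Up to conjugation, their only other nonzero second moments are
$$\mathbb E\ell^2=2N^{-1/2}\xi_{2g},\qquad\mathbb E\ell\zeta'=N^{-1/2}\zeta_{2g},\qquad\mathbb E\zeta'^2=2\chi_w(2g).$$
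Their joint cumulants of orders three and four are $O(N^{-1/2})$. Indeed, $\ell$ and $\zeta'$ are linear in $n$, while $\nu$ is a quadratic form with operator norm $N^{-1/2}$ and Frobenius norm one.

For independent circular Gaussians of variances $2,1,2$, the expectation of $\varphi$ would be $\frac18\varphi(\xi_g,\zeta_g)+\frac14(|\xi_g|^2-1)$. By the moment-cumulant formula and (14), the true expectation differs from this by
$$\lesssim N^{-1/2}\big(1+|\zeta_g|^2+|\zeta_{2g}|^2\big)+|\chi_w(2g)| .$$
By (1), these errors sum to $\lesssim N^{3/2}$. Also
$$\Big|\sum(|\xi_g|^2-1)\Big|=\big|\|z_1\|^4(1-1/N)-N^2+1\big|\lesssim N^{3/2}.$$
This proves the bound on $\Psi(z_1,z_1;w)$, and hence the first claim.

Finally, $\sum j_g^4\lesssim N^2$ by Lemma 5 and (14). Hölder's inequality $\sum|j_g|\ge(\sum j_g^2)^{3/2}(\sum j_g^4)^{-1/2}$ gives the second claim. ∎

### B. Proof of the proposition

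Put $s_g(D)=\operatorname{Re}(\bar\xi_g\chi_D(g))$ and condition on $z$. Let $\epsilon_g=\epsilon_{-g}$ be independent random signs. Symmetrization, contraction and the matrix Khintchine inequality give
$$\mathbb E\sup_{\|D\|_1\le1}\Big(q\sum s_g(D)_+-\sum_{g\in\Omega}s_g(D)_+\Big)\le2\,\mathbb E\Big\|\sum_{g\in\Omega}\epsilon_g\xi_gW_g\Big\|\lesssim\sqrt m .$$
For $D\in\mathcal D(\Omega)$, the sum over $\Omega$ on the left vanishes. So, w.h.p., all such $D$ satisfy
$$\sum s_g(D)_+\lesssim N^{3/2}L^{-1/2}\|D\|_1 .$$
By (1) and $0\le\operatorname{Tr}R\le t$, we also have
$$\Big|\sum s_g(D)\Big|\le CN^{3/2}t,\qquad\sum|s_g(R-txx^*)|\le CN^{3/2}t .$$
Using $|s|=2s_+-s$ and Lemma 7, we obtain
$$N^{3/2}\|w\|\lesssim\sum|s_g(xw^*+wx^*)|\lesssim N^{3/2}\big(t+L^{-1/2}\|D\|_1\big).$$
Since $\|D\|_1\le2t+2\|w\|$ and $L\ge\log^CN$, the last term can be absorbed. ∎

## Appendix C: Proof of Proposition 3

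### A. Preliminaries to the proof

We use two published results.

**(F1)** [17, Theorem 2.14 and Section 1.1]. Let $X$ be a sum of independent centered Hermitian $N\times N$ matrices, each of norm at most $R_0$. Put $\sigma_0^2=\|\mathbb EX^2\|$, and let $v_0^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-2Ne^{-s}$,
$$\|X\|\le2\sigma_0+C\big((v_0\sigma_0)^{1/2}\log^{3/4}N+v_0s^{1/2}+R_0^{1/3}\sigma_0^{2/3}s^{2/3}+R_0s\big).$$

**(F2)** [18, Theorem 2.1]. Draw $C_1kN\log^6N$ elements of the basis $\{W_g/\sqrt N\}$ independently and uniformly. With failure probability exponentially small in $C_1$, the rescaled sampling map is a restricted isometry with constant $\frac12$ on $\{M:\|M\|_1\le\sqrt k\|M\|_F\}$. In particular, every $M$ in its kernel satisfies $\|M\|_F\le\|M\|_1/\sqrt k$.

Write $X=\sum b_gW_g$ and $p_g=\mathbb E|b_g|^2$. The hypotheses give
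$$\sum_gp_g=1,\qquad p_g\le q/N,\qquad|b_g|\le N^{-1/2}. \tag{18}$$
Let $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\delta=q+N^{-1/2}$. Let $\mu$ be the semicircle law on $[-2,2]$, with moments $\mu_k$.

**Lemma 8.** *For every fixed $k\ge0$,*
$$\mathbb E|\operatorname{tr}X^k-\mu_k|^2=O(\delta),\qquad\mathbb E\sum_{g\in\Omega}\big|\operatorname{tr}(W_g^*X^k)-\mu_{k+1}b_g\big|^2=O(\delta).$$

*Proof.* The case $k=0$ is trivial. Since $b_g=\operatorname{tr}(W_g^*X)$, the second claim follows by expanding the square, once we show that for $k,l\ge1$,
$$\mathbb E\sum_{g\in\Omega}\operatorname{tr}(W_g^*X^k)\operatorname{tr}(W_gX^l)=\mu_{k+1}\mu_{l+1}+O(\delta). \tag{19}$$

The left side is a sum over words $(h_1,\dots,h_{k+l})$ with total sum zero. With $g=h_1+\dots+h_k$, a word contributes
$$\mathbb E\Big[1_\Omega(g)\prod_ib_{h_i}\Big]\operatorname{tr}(W_{h_1}\cdots W_{h_{k+l}}).$$
Group the positions into blocks according to equality of their letters up to sign. Fix the blocks and the relative signs, and sum over one label per block. By (18), a block of size $j\ge2$ has total absolute weight at most $N^{-(j-2)/2}$. A singleton makes the expectation vanish unless its label is $\pm g$.

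The following words are negligible.

- If $\pm g$ is not a label, then $1_\Omega(g)$ is independent of the word. These words contribute $O(q)$.
- If $\pm g$ labels a singleton, that label is determined by the others, because the total sum is zero. These words contribute $O(N^{-1/2})$.
- The remaining words with a block of size at least three contribute $O(N^{-1/2})$.

We are left with pairings in which one pair has label $\pm g$. Any nontrivial linear relation among the labels costs a factor $\max p_h\le q/N$. Up to this error, every pair has the form $(h,-h)$, and the pair $\pm g$ is the only one that joins the first $k$ positions to the last $l$. At the same cost, we may drop the requirement that the labels be distinct. Note that $\mathbb E\,1_\Omega(g)|b_g|^2=(1-q)p_g$.

Suppose two pairs with labels $h,h'$ cross, and fix the other labels. The trace is then $\omega^{\pm[h,h']}$ times a unimodular function of $h$ and a unimodular function of $h'$. The matrix $(\omega^{[h,h']})$ has norm $N$, so the sum over $h,h'$ is at most $N\|p\|_2^2\le q$.

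A noncrossing pairing has trace one and total weight $1-q$. The number of noncrossing pairings with exactly one joining pair is
$$\Big(\sum_j\mu_j\mu_{k-1-j}\Big)\Big(\sum_j\mu_j\mu_{l-1-j}\Big)=\mu_{k+1}\mu_{l+1}.$$
This proves (19).

The same expansion without the indicator gives $\mathbb E\operatorname{tr}X^k=\mu_k+O(\delta)$. In $\mathbb E(\operatorname{tr}X^k)^2$, a pair joining the two traces forces a nontrivial linear relation. Hence $\mathbb E(\operatorname{tr}X^k)^2=\mu_k^2+O(\delta)$, which proves the first claim. ∎

### B. Proof of the proposition

*(a)* The summands $b_gW_g+\bar b_gW_g^*$, one for each pair, are independent and mutually orthogonal. By (18), $R_0\le2N^{-1/2}$ and $v_0^2\le2q$. Moreover,
$$\mathbb EX^2=I+\sum_g(\mathbb Eb_g^2)W_{2g},$$
and the last sum has norm at most $\sqrt N\|p\|_2\le\sqrt q$. Apply (F1) with $s=2\log N$.

*(b)* Choose a polynomial $P\ge0$ on $\mathbb R$ with
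$$\int sP(s)\,d\mu(s)=1,\qquad\int P\,d\mu\le\frac{1+\varepsilon}2 .$$
A multiple of $(s+2)^{2j}$ works for a large fixed $j$. Put $\Pi_0=(\sigma/N)P(X)\succeq0$. By Lemma 8, w.h.p. $\operatorname{Tr}\Pi_0\le(\frac{1+\varepsilon}2+o(1))\sigma$.

On $\Omega$ we have $\sigma b_g=(1-q)c_g$. Lemma 8 therefore shows that the residual $e=(c-\chi_{\Pi_0})1_\Omega$ satisfies $\mathbb E\|e\|_2^2=O(\delta\sigma^2)$. It remains to remove this residual.

Realize $\Omega$ as the union of the nonzero pairs $\pm g$ missed by a Poisson number of uniform draws from $\mathbb Z_N^2$, with mean $\frac12N^2\log(1/q)$. W.h.p. there are at least $N^2/4$ draws. Apply (F2) to the first of them, with $k=N/\log^7N$. It follows that, w.h.p., every $M=\sum_{g\in\Omega}\lambda_gW_g$ satisfies
$$\|\lambda\|_2\le N^{-1}\log^{7/2}N\,\|M\|_1 .$$
By the Hahn–Banach theorem, the functional $M\mapsto\sum\bar e_g\lambda_g$ is represented by a matrix $M_0$ with
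$$\chi_{M_0}=e\ \text{ on }\Omega,\qquad\|M_0\|\le N^{-1}\log^{7/2}N\,\|e\|_2 .$$
Since $e_{-g}=\bar e_g$, we may replace $M_0$ by its Hermitian part.

Set $\Pi=\Pi_0+M_0+\|M_0\|I$. Then $\Pi\succeq0$ and $\chi_\Pi=c$ on $\Omega$. Its trace exceeds that of $\Pi_0$ by at most $2\log^{7/2}N\,\|e\|_2$. This is $o(\sigma)$ w.h.p., because $\delta\log^7N\to0$. ∎
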